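# The Stiffness of Inversion-free Safe Gradient Flows for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe gradient flows solve a bilevel problem while keeping the lower-level gradient below a tolerance $\varepsilon$ at all times. We determine how large the Lipschitz constant, or stiffness, of such a flow must be if it avoids matrix inversion and keeps the $O(1/t)$ rate. The lower level is strongly convex, and its gradient has bounded derivatives of orders $1$ through $p\ge2$. For linear-span flows with a fixed number of Hessian-vector products, $s$ auxiliary vectors and bounded feedforward gain, the optimal stiffness is $\Theta(\varepsilon^{-1/\min\{s+1,p\}})$. For $s=0$ the gain condition is unnecessary, and a suitably tuned version of the relaxed flow of Sharifi et al. is optimal. Under their assumptions ($p=2$), one auxiliary vector lowers the stiffness from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$. In high dimension, no deterministic, globally Lipschitz flow with a fixed number of products and bounded initial speed improves this exponent, whatever its memory or gain.

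## 1 Introduction

Hyperparameter tuning, meta-learning and many design problems in control lead to bilevel programs

$$\min_{x\in\mathbb R^n}\ \ell(x):=f(x,y^\star(x))\quad\text{s.t.}\quad y^\star(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{BLO}$$

Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab [1] solve (BLO) by passing the gradient flow of $f$ through a safety filter. Their first flow keeps $\mathcal M=\{\nabla_yg=0\}$ invariant, but inverts an $m\times m$ matrix. Their second avoids the inversion, but is discontinuous on $\mathcal M$. Their third, the relaxed flow RXGF, is inversion-free and locally Lipschitz, but only keeps $\|\nabla_yg\|\le\varepsilon$.

The time needed by RXGF does not grow as the tube shrinks. The cost of a small tolerance appears instead in the Lipschitz constant of the vector field, which is the usual guide to the step size of an explicit integrator. We ask how far any redesign can reduce this cost.

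The answer depends on memory. For linear-span flows with a fixed number of Hessian-vector products, we obtain the following.

| Auxiliary vectors in $\mathbb R^m$ | Optimal stiffness | Extra condition for the lower bound |
|---|---|---|
| $s=0$ | $\Theta(\varepsilon^{-1})$ | none |
| $1\le s\le p-1$ | $\Theta(\varepsilon^{-1/(s+1)})$ | bounded gain |
| $s\ge p-1$ | $\Theta(\varepsilon^{-1/p})$ | bounded gain |

Section 2 proves the lower bounds, which hold even when the flow's coefficients are tailored to the problem. Section 3 constructs matching flows. Section 4 shows that the exponent $1/p$ remains optimal without the span and gain conditions.

### 1.1 Related Work

Safe gradient flows for nonlinear programs were introduced in [2]. The relaxed bilevel flow of [1] has a discrete-time counterpart in [3], and coupled bilevel flows are analyzed in [4]. These works prove upper bounds. The bilevel lower bounds of [5] count oracle calls and do not require feasibility along the way. Rates in continuous time are meaningful only after a normalization of the vector field [6, 7], and we adopt this viewpoint.

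The closest results concern tracking. The internal model principle [8, 9] says that exact asymptotic tracking requires a copy of the signal generator. Rate limits for minimal-order tracking filters appear in [10]. Theorem 2 is a quantitative relative of these results. It holds on a finite horizon for nonlinear flows, which may use mixed second derivatives to anticipate the motion of $y^\star$.

Chebyshev polynomials and resisting oracles are classical tools for lower bounds [11], and polynomial arguments for methods with finite memory appear in [12]. Our flow uses integral control of multipliers [13, 14], and its error analysis follows that of high-gain observers [15].

### 1.2 Notation

Norms are Euclidean or operator norms. We write $z=(x,y)$ and

$$q=\nabla_yg,\qquad H=\nabla^2_{yy}g,\qquad B=\nabla^2_{yx}g,\qquad A=[B\ \ H].$$

For $j\ge1$, the bound $\|\phi\|_j\le L$ means that $\phi$ and its derivatives up to order $j-1$ are bounded by $L$ and $L$-Lipschitz. The pointwise Lipschitz constant of a map $V$ is

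$$\operatorname{lip}V(w)=\limsup_{w'\to w}\frac{\|V(w')-V(w)\|}{\|w'-w\|}.$$

We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### 1.3 Preliminaries

Fix an integer $p\ge2$ and constants $L\ge\kappa>1$. Let $\mathcal P_p$ be the class of problems, in all dimensions, that satisfy the following.

**Assumption 1.** $\|\nabla f\|_{p-1}\le L$, and $\ell$ is bounded below.

**Assumption 2.** $I\preceq H\preceq\kappa I$ and $\|H\|_{p-1},\|B\|_{p-1}\le L$.

For $p=2$ this is the setting of [1], with the strong convexity constant normalized to one. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Throughout, $\varepsilon\in(0,1]$. Unless stated otherwise, the positive constants $c,C$ depend only on $p,\kappa,L$.

The surrogate hypergradient $F=\nabla_xf-B^\top H^{-1}\nabla_yf$ is bounded and Lipschitz, and equals $\nabla\ell$ on $\mathcal M$. Strong convexity therefore gives

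$$\|F(x,y)-\nabla\ell(x)\|\le C\|y-y^\star(x)\|\le C\|q(x,y)\|.\tag{1}$$

A trajectory is *$\varepsilon$-safe* if $\|q\|\le\varepsilon$ along it. Consider a family of flows, one for each problem and each $\varepsilon$. We call it *admissible* if its trajectories, started on $\mathcal M$ with all auxiliary states zero, are $\varepsilon$-safe and satisfy

$$\frac1t\int_0^t\|\nabla\ell(x(\tau))\|^2d\tau\le C_0\,\frac{1+\ell(x(0))-\inf\ell}{t}+C_0\varepsilon^2\qquad(t>0),\tag{2}$$

with $C_0$ independent of the problem and of $\varepsilon$. RXGF is admissible by [1, Proposition 1 and Theorem 2]. The *stiffness* of a family is the supremum of $\operatorname{lip}V$ along these trajectories, where $V$ is the vector field. Requirement (2) prevents us from lowering the stiffness by slowing down time.

## 2 Lower Bounds for Inversion-free Flows

Let the state be $w=(x,y,u_1,\dots,u_s,\theta)$, where $u_j\in\mathbb R^m$ and $\theta$ collects finitely many scalars. Write $u_0=q(x,y)$.

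**Definition 1.** A continuous system $\dot w=V(w)$ is a *span flow of degree $k$ and memory $s$* if the velocities $V_0=\dot y$ and $V_j=\dot u_j$, $1\le j\le s$, have the form

$$V_j=\sum_{l=0}^kH^l\Big(\sum_{i=0}^sa_{jil}(w)\,u_i+b_{jl}(w)\nabla_yf+B\,c_{jl}(w)\Big),\tag{3}$$

with continuous coefficients $a_{jil},b_{jl}\in\mathbb R$ and $c_{jl}\in\mathbb R^n$. Its *feedforward gain* is

$$\Gamma(w)=\max_{\lambda\in[1,\kappa]}\Big(\sum_{j=0}^s\Big\|\sum_{l=0}^k\lambda^lc_{jl}(w)\Big\|^2\Big)^{1/2}.$$

Three comments explain the scope of this definition.

1. It covers every flow that builds these velocities from $q$, $\nabla_yf$ and the $u_j$ by continuous linear combinations, at most $k$ products with $H$, and any number of products with $B$ and $B^\top$.
2. The velocities $\dot x,\dot\theta$ are unrestricted. The coefficients may depend arbitrarily on the problem and on $\varepsilon$.
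3. The gain concerns only the terms containing $B$. Feedback through $q$ and the $u_j$ is not restricted.

All our hard problems have $n=1$ and the form

$$f(x,y)=\sin x,\qquad g(x,y)=\tfrac12(y-Y(x))^\top H(y-Y(x)),\tag{4}$$

with constant $H$. A *crossing* is a trajectory that starts at $(0,Y(0))$ with zero auxiliary states and runs until the first time $T$ at which $|x|=1$. We set

$$S=\int_0^T\operatorname{lip}V(w(t))\,dt,\qquad G=1+\int_0^T\Gamma(w(t))\,dt.$$

Since $|\ell'|^2\ge1/4$ on $[-1,1]$, an admissible family crosses with $T\le16C_0$ once $\varepsilon^2\le1/(8C_0)$. Its stiffness is then at least $S/(16C_0)$.

### 2.1 Flows without Auxiliary Vectors

**Theorem 1.** For each $k$ there is a problem (4) in $\mathcal P_p$, with quadratic $g$ and $m=2k+4$, on which every $\varepsilon$-safe crossing by a span flow of degree $k$ and memory $0$ satisfies

$$1+S\ge\frac{\rho^{k+1}}{\varepsilon}.$$

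*Proof.* See Appendix A.2. ∎

The flow of [1] attains this order in $\varepsilon$ when its barrier parameter $\alpha$ is tuned.

**Proposition 1.** RXGF with $\alpha=1/\varepsilon$ is a span flow of degree $1$ and memory $0$, with zero gain and stiffness $O(1/\varepsilon)$.

*Proof.* See Appendix A.3. ∎

### 2.2 Flows with Auxiliary Vectors

Auxiliary vectors can store derivatives of the path of $y^\star$. However, among $s+1$ independent motions of $y^\star$, some combination leaves all $s$ vectors equal to zero at a given moment. For a short time the flow must follow that motion by feedforward alone, and a polynomial in $H$ cannot do so accurately. This leads to the main lower bound.

**Theorem 2.** Let $r=\min\{s+1,p\}$. For each $k$, $s$ and $\varepsilon$ there is a problem (4) in $\mathcal P_p$ on which every $\varepsilon$-safe crossing by a span flow of degree $k$ and memory $s$ satisfies

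$$1+S\ge c\,\Big(\frac{\rho^{k+1}}{G}\Big)^{r+1}\varepsilon^{-1/r}.$$

If $s+1\le p$, the problem is independent of $\varepsilon$ and has $m=(r+1)(r(k+1)+1)$.

*Proof.* See Appendix A.4. ∎

**Remark 1 (Comparison with [1]).** Take $p\ge s+1$ and let $\varepsilon\to0$. On the resulting fixed smooth problem, a crossing that stays on $\mathcal M$ must have $S=\infty$. Hence no locally Lipschitz span flow of fixed degree and memory can converge while keeping $\mathcal M$ invariant on all smooth problems. The relaxation made in [1] is necessary within this class.

## 3 Safe Gradient Flow with Integral Action

### 3.1 The Dynamics

We replace the multiplier of the safety filter by the output of a controller with $s$ integrators. Fix $k\ge1$ and $\bar\rho\in(\rho,1)$, and put $\gamma=\bar\rho^{\,k}$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define

$$R(\lambda)=\frac{\mathsf T_k\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)}{\mathsf T_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad P(\lambda)=\frac{1-R(\lambda)}{\lambda}.$$

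Let $\operatorname{sat}$ be the projection onto the unit ball, and set $u_{s+1}=0$. For parameters $\Lambda,\sigma>0$, the flow is

$$\begin{aligned}
\nu&=(\Lambda/\gamma)\operatorname{sat}(q+u_1),& d&=\chi(\theta)\nabla_yf+H\nu,\\
\dot x&=-\chi(\theta)\nabla_xf-B^\top(\nu-P(H)d),& \dot y&=-P(H)B\dot x-\gamma d,\\
\dot u_j&=\sigma\Lambda\Big(\tbinom sj q+u_{j+1}\Big)\quad(1\le j\le s),&\dot\theta&=1.
\end{aligned}\tag{IGF}$$

This is a span flow of degree $k$ and memory $s$. One evaluation uses $2k-1$ products with $H$ and one each with $B$ and $B^\top$. The factor $\chi(\theta)$ switches the objective on gradually, so the integrators need no warm start.

### 3.2 Convergence Analysis

**Theorem 3 (Convergence of IGF).** Let $0\le s\le p-1$. There are constants $\sigma,c,C,C_0,C_1>0$, depending only on $p,\kappa,L,\bar\rho$, such that the choice

$$\Lambda=C_1\Big(1+(\bar\rho^{\,k}/\varepsilon)^{1/(s+1)}\Big)$$

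has the following properties on every problem in $\mathcal P_p$.

1. The vector field of (IGF) is globally $C\Lambda$-Lipschitz.
2. Every trajectory with $\|q(0)\|\le c\varepsilon$ and zero initial auxiliary states is $\varepsilon$-safe, has gain at most $C$, and satisfies (2).

*Proof.* See Appendix A.5. ∎

When $s>p-1$, we use only $p-1$ of the available vectors. Theorems 2 and 3 then give the following.

**Corollary 1.** Fix $k\ge1$ and $s\ge0$. Consider admissible families of span flows on $\mathcal P_p$, of degree $k$ and memory $s$, whose gain along trajectories is bounded uniformly in the problem and in $\varepsilon$. Their optimal stiffness as $\varepsilon\to0$ is

$$\Theta\big(\varepsilon^{-1/\min\{s+1,p\}}\big).$$

**Remark 2 (The number of products).** For $s=0$, Theorems 1 and 3 show that the base $\rho$ is sharp. For any $s$, they and Theorem 2 show that the least degree allowing bounded stiffness and gain has order $\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$. This is also the order needed to solve a linear system in $H$ to accuracy $\varepsilon$.

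## 4 Black-box Flows

A *black-box flow with $k$ products* has finitely many auxiliary real states. It computes $V(w)$ by an arbitrary deterministic rule from $w$, the values of $\nabla f$, $q$ and $B$ at $(x,y)$, and $k$ adaptively chosen products with $H(x,y)$. The rule and the number of states may depend on the dimensions and on $\varepsilon$.

**Theorem 4.** Suppose a black-box flow with $k$ products has the following properties on every problem (4) in $\mathcal P_p$ with $Y(0)=0$, in every dimension $m$.

1. $V$ is globally $\Lambda$-Lipschitz, and $\|V(0)\|\le\Lambda$.
2. The trajectory from $0$ is $\varepsilon$-safe on $[0,T]$ and reaches $|x|=1$ by time $T$.

Then for every $\eta>0$,

$$1+\Lambda T\ge c(\eta,k,p,\kappa)\,\varepsilon^{-1/p+\eta}.$$

*Proof.* See Appendix A.6. ∎

For small $\varepsilon$, (IGF) with $s=p-1$ and one product with $H$ meets these hypotheses with $\Lambda T=O(\varepsilon^{-1/p})$. Under the assumptions of [1], a single auxiliary vector therefore attains the best exponent in this model.

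## 5 Conclusion and Future Works

We determined the stiffness needed for inversion-free safety by span flows of bounded gain. The relaxed flow of [1] is optimal among those without auxiliary vectors. Each added vector improves the exponent until the smoothness of the problem becomes the limit, and that limit also holds for black-box flows. We have not shown that the intermediate exponents, for $1\le s<p-1$, persist without the span and gain conditions. Constrained lower levels and noisy oracles are also left open.

## Appendix A: Additional Material and Omitted Proofs

### A.1 Two Lemmas

**Lemma 1.** For $D\ge1$ there are distinct nodes $\lambda_0,\dots,\lambda_D\in[1,\kappa]$ and weights $\omega_i>0$ with $\sum_i\omega_i^2=1$ such that every polynomial $\pi$ of degree at most $D$ satisfies

$$\sum_i\omega_i^2|\pi(\lambda_i)|\ge\rho^D|\pi(0)|.$$

*Proof.* Take the extremal points of $\mathsf T_D\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$ on $[1,\kappa]$, with Lagrange basis $l_i$. The numbers $l_i(0)$ are nonzero and alternate in sign. Interpolating this Chebyshev polynomial at $0$ gives

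$$\sum_i|l_i(0)|=\tfrac12(\rho^D+\rho^{-D})\le\rho^{-D}.$$

Set $\omega_i^2=|l_i(0)|/\sum_j|l_j(0)|$ and use $\pi(0)=\sum_il_i(0)\pi(\lambda_i)$. ∎

In Theorems 1 and 2, $H$ is diagonal and its eigenvalues are these nodes. Each node has an *idle* coordinate, in which $Y$ vanishes identically. We scale $Y$ so that its derivatives of orders $1,\dots,p$ have norm at most one. Since $B=-HY'$, the problem then lies in $\mathcal P_p$. Safety implies $\|y-Y(x)\|\le\varepsilon$.

**Lemma 2.** Fix a crossing by a span flow. Consider a coordinate with eigenvalue $\lambda$, in which $Y$ has component $\psi$. Let $e$ be the corresponding component of $y-Y(x)$, and let $v\in\mathbb R^{s+1}$ list $e$ and the corresponding components of $u_1,\dots,u_s$. Then

$$\dot v=\Theta(t,\lambda)v-\big(\lambda\beta(t,\lambda)+\dot x\,\iota\big)\psi'(x),\qquad \iota=(1,0,\dots,0)^\top.\tag{5}$$

The functions $\Theta,\beta$ are continuous in $t$ and are the same for all coordinates. The vector $\beta=(\beta_0,\dots,\beta_s)$ is a polynomial of degree at most $k$ in $\lambda$. At every node,

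$$\|\beta(t,\lambda_i)\|\le\Gamma(w(t)),\qquad\|\Theta(t,\lambda_i)\|\le\operatorname{lip}V(w(t)).$$

*Proof.* Substitute $q=H(y-Y)$, $B=-HY'$ and $\nabla_yf=0$ into (3). This gives (5), with $\beta_j=\sum_l\lambda^lc_{jl}$ and with $\Theta$ a continuous function of $w$.

In an idle coordinate, (5) is homogeneous and $v(0)=0$, so $v\equiv0$. Perturb $w(t)$ by $\delta\xi$ in this coordinate, where $\xi\in\mathbb R^{s+1}$ is a unit vector. By continuity of the coefficients, the idle components of $V$ change from $0$ to $\delta\Theta(t,\lambda_i)\xi+o(\delta)$. Letting $\delta\to0$ proves the last bound. ∎

### A.2 Proof of Theorem 1

Use Lemma 1 with $D=k+1$. Give node $i$ an idle coordinate and a coordinate with $\psi=\omega_ix$. Let $e_i$ be the error in the latter. By Cauchy–Schwarz, $\sum_i\omega_i|e_i(t)|\le\varepsilon$. Integrating (5) gives

$$\omega_i\pi(\lambda_i)=\int_0^T\Theta(t,\lambda_i)e_i\,dt-e_i(T),\qquad\pi(\lambda):=x(T)+\lambda\int_0^T\beta_0(t,\lambda)\,dt.$$

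The polynomial $\pi$ has degree at most $D$, and $|\pi(0)|=1$. Hence

$$\rho^{k+1}\le\sum_i\omega_i^2|\pi(\lambda_i)|\le\varepsilon S+\varepsilon.\qquad∎$$

### A.3 Proof of Proposition 1

Put $v=A^\top q/\varepsilon$. With $\alpha=1/\varepsilon$, RXGF reads

$$\dot z=-\nabla f-\Big[-v^\top\nabla f+\tfrac12\big(\|q/\varepsilon\|^2-1\big)\Big]_+\frac{v}{\|v\|^2}.$$

Since $\|q/\varepsilon\|\le\|v\|$, the bracket vanishes whenever $2L\|v\|+\|v\|^2\le1$. The coefficient of $v$ is thus continuous, and $\dot y$ is a combination of $\nabla_yf$ and $Hq$.

On the tube, the correction is a Lipschitz function of the bounded quantities $v$, $q/\varepsilon$ and $\nabla f$, with a constant independent of $\varepsilon$. Each of these has pointwise Lipschitz constant $O(1/\varepsilon)$ there. ∎

### A.4 Proof of Theorem 2

We may assume $S<\infty$. We treat $x(T)=1$, since the other case follows by reflection. For an integer $N\ge1$ put $h=1/N$. By Markov's inequality, among any $N$ time intervals in $[0,T]$ with disjoint interiors, one satisfies

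$$\int\operatorname{lip}V\,dt\le2Sh,\qquad\int\Gamma\,dt\le2Gh.\tag{6}$$

**Case 1: $r=s+1\le p$.** Use Lemma 1 with $D=r(k+1)$. Give node $i$ an idle coordinate and $r$ coordinates with components $c_0\omega_i\psi_j$, $1\le j\le r$. Here $\psi_j$ is smooth, compactly supported and equal to $x^j$ on $[-1,1]$. The constant $c_0=c_0(p)$ provides the scaling required in A.1.

*Choosing an interval.* For $0\le j<N$, take the interval that ends at the first visit of $x$ to $(j+1)h$ and begins at the last preceding visit to $jh$. These intervals have disjoint interiors. Select one satisfying (6). Call its starting time $t_0$, and put $x_0=x(t_0)$. Throughout it, $x\in[x_0,x_0+h]$. Choose times $t_1,\dots,t_r$ in it with $x(t_a)=x_0+ah/r$.

*Changing the basis.* Let $\phi_l(x)=((x-x_0)/h)^l$ for $1\le l\le r$. Up to an additive constant, $\phi_l$ is a combination of $x,\dots,x^r$ with coefficients $O(h^{-r})$. Equation (5) is linear in $(v,\psi')$. Combining the coordinates at node $i$ and dividing by $c_0\omega_i$ therefore gives solutions $v_{il}$ of (5) with $\psi=\phi_l$. Denote their first components by $e_{il}$, and set

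$$E_i=\sum_{a=0}^r\sum_{l=1}^r|e_{il}(t_a)|.$$

Safety and Cauchy–Schwarz give

$$\sum_i\omega_i^2E_i\le C\varepsilon h^{-r}.\tag{7}$$

*A motion that the memory misses.* Fix $i$. Since $s<r$, there is a unit vector $\xi\in\mathbb R^r$ such that the last $s$ components of $v=\sum_l\xi_lv_{il}$ vanish at $t_0$. Thus $\|v(t_0)\|\le E_i$. With $\psi=\sum_l\xi_l\phi_l$, integration of (5) gives

$$v(t)=v(t_0)+\int_{t_0}^t\Theta v\,d\tau-\lambda_i\int_{t_0}^t\beta\,\psi'(x)\,d\tau-\psi(x(t))\,\iota.\tag{8}$$

On the chosen interval, $|\psi|\le C$ and $|\psi'|\le C/h$. Suppose for now that $2Sh\le1$. Then (6) and Grönwall's inequality give $\|v(t)\|\le C(E_i+G)$.

*A determinant.* The vector $\xi$ depends on the node. We eliminate it using the $r\times r$ polynomial matrix

$$Z(\lambda)_{al}=(a/r)^l+\lambda\int_{t_0}^{t_a}\beta_0(\tau,\lambda)\,\phi_l'(x(\tau))\,d\tau.$$

The first component of (8), evaluated at $t_1,\dots,t_r$, yields $\|Z(\lambda_i)\xi\|\le C(E_i+ShG)$. Also $\|Z(\lambda_i)\|\le CG$. Multiplying singular values, we obtain

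$$|\det Z(\lambda_i)|\le CG^{r-1}(E_i+ShG).$$

The polynomial $\det Z$ has degree at most $D$. Its value at $0$ is a nonzero Vandermonde-type determinant depending only on $r$. Lemma 1 and (7) now give

$$\delta:=c\,(\rho^{k+1}/G)^r\le\varepsilon h^{-r}+Sh.$$

With $c\le1/2$ this also holds when $2Sh>1$. It therefore holds for every $N\ge1$.

Take $N=\lfloor(\delta/2\varepsilon)^{1/r}\rfloor$. If $N\ge1$, then

$$S\ge\delta N/2\ge(\delta/4)(\delta/2\varepsilon)^{1/r}.$$

If $N=0$, the last expression is less than $1$. In both cases the claimed bound on $1+S$ follows.

**Case 2: $r=p<s+1$.** Take $D=k+1$, and fix $N$ as specified below. For each node $i$, each $0\le j<N$ and each sign, include a coordinate with component

$$c_0\,\omega_i\,h^p\,\chi\big((\pm x-jh)/h\big).$$

Add the idle coordinates. At any $x$, at most one choice of $j$ and sign has nonzero derivatives. The scaling required in A.1 thus holds with $c_0=c_0(p)$.

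Consider the intervals between the first visits of $x$ to $jh$ and to $(j+1)h$. Select one, $[t_0,t_1]$, satisfying (6). The coordinates indexed by $j$ and the plus sign receive no input before $t_0$, so $v(t_0)=0$ in each of them.

Divide these coordinates by $c_0\omega_ih^p$, and put $\psi=\chi((x-jh)/h)$. Equation (8) applies, and the bounds $|\psi|\le1$, $|\psi'|\le C/h$ hold for all $x$. If $2Sh\le1$, it follows that $\|v\|\le CG$ on $[t_0,t_1]$. Define

$$\pi(\lambda)=1+\lambda\int_{t_0}^{t_1}\beta_0(\tau,\lambda)\psi'(x(\tau))\,d\tau.$$

The first component of (8), safety and Lemma 1 give

$$\rho^{k+1}\le\sum_i\omega_i^2|\pi(\lambda_i)|\le C_2(\varepsilon h^{-p}+ShG),$$

where $C_2\ge2$ does not depend on $N$ or $s$. The inequality between the outer terms is trivial if $2Sh>1$.

Choose $N=\lfloor(\rho^{k+1}/(2C_2\varepsilon))^{1/p}\rfloor$. If $N\ge1$, then

$$S\ge c\,G^{-1}\rho^{(k+1)(1+1/p)}\varepsilon^{-1/p},$$

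which implies the claim. If $N=0$, the claim is trivial for small $c$. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $\bar\rho$, but not on $k$ or $\varepsilon$.

**Step 1: Bounds on the field.** Consider the Bernstein ellipse around $[1,\kappa]$ with parameter $\bar\rho/\rho$. The origin has parameter $1/\rho$ and lies outside it. On the ellipse, $|R|\le2\gamma$ and $|P|\le C$. For $\zeta$ on the ellipse, $\|(\zeta I-H)^{-1}\|_{p-1}\le C$. Cauchy's integral formula therefore gives

$$\|R(H)\|_{p-1}\le C\gamma,\qquad\|P(H)\|_{p-1}\le C.$$

From now on we write $R,P$ for these matrices. Define

$$\hat U=\begin{bmatrix}I\\-PB\end{bmatrix},\quad E_y=\begin{bmatrix}0\\I\end{bmatrix},\quad M=\hat U\hat U^\top+\gamma E_yE_y^\top,\quad W=\frac{MA^\top}{\gamma},\quad K=AW.$$

Since $A\hat U=RB$, we have

$$W=\hat UB^\top R/\gamma+E_yH,\qquad K=RBB^\top R/\gamma+H^2\succeq I.$$

Hence $M$, $W$, $K$ and $K^{-1}$ are bounded by $C$ in $\|\cdot\|_{p-1}$. The equations for $x$ and $y$ become

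$$\dot z=-\chi M\nabla f-\Lambda W\operatorname{sat}(q+u_1).$$

The map $q$ is Lipschitz, and $\operatorname{sat}$ is bounded and Lipschitz. This proves the first claim.

**Step 2: The ideal flow.** Set

$$\mu_0=-\gamma\chi K^{-1}W^\top\nabla f,\qquad X=-\chi M\nabla f-W\mu_0.$$

Then $\|\mu_0\|_{p-1}\le C\gamma$, $\|X\|_{p-1}\le C$ and $AX=0$. Thus $X=UX_x$, where $X_x$ is the $x$-component of $X$ and

$$U=\begin{bmatrix}I\\-H^{-1}B\end{bmatrix}=\hat U-E_yH^{-1}RB.$$

Multiply the definition of $X$ by $U^\top M^{-1}$ and use $AU=0$. This gives

$$X_x=-\chi Q^{-1}F,\qquad Q=U^\top M^{-1}U=I+\gamma^{-1}B^\top RH^{-2}RB.\tag{9}$$

In particular, $I\preceq Q\preceq CI$ and $\|X\|\le C\|F\|$.

Put $\varphi=q+u_1-\mu_0/\Lambda$. As long as the saturation is inactive,

$$\dot z=X-\Lambda W\varphi,\qquad\dot q=-\Lambda K\varphi.\tag{10}$$

**Step 3: The tracking error.** Let $b(t)=\|F(z(t))\|+\mathbf 1_{\{t\le1\}}$, which is bounded. First suppose $s\ge1$. Define

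$$\mu_j=(D_z\mu_{j-1})X+\partial_\theta\mu_{j-1},\qquad1\le j\le s-1.$$

Because $s\le p-1$, the maps $\mu_0,\dots,\mu_{s-1}$ are $C\gamma$-Lipschitz, and all but possibly the last are continuously differentiable. They vanish at $\theta=0$ and are independent of $\theta$ for $\theta\ge1$. Set

$$e_j=u_j-\Lambda^{-1}(\sigma\Lambda)^{1-j}\mu_{j-1}\quad(1\le j\le s),\qquad e_{s+1}=0,$$

so that $q=\varphi-e_1$. By (10), for almost every $t$,

$$\tfrac d{dt}\mu_{j-1}=\mu_j+O(\Lambda\|\varphi\|)\quad(j<s),\qquad\big\|\tfrac d{dt}\mu_{s-1}\big\|\le C\gamma(b+\Lambda\|\varphi\|).$$

Consequently,

$$\dot e_j=\sigma\Lambda\Big(\tbinom sj(\varphi-e_1)+e_{j+1}\Big)+O(\|\varphi\|+\gamma\Lambda^{-s}b),\qquad\dot\varphi=-\Lambda K\varphi+\dot e_1.$$

The $s\times s$ matrix $\Omega$ given by $(\Omega e)_j=e_{j+1}-\binom sje_1$ has characteristic polynomial $(\zeta+1)^s$. Choose $\Pi\succ0$ with $\Omega^\top\Pi+\Pi\Omega=-I$, and let

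$$\mathcal E=\|\varphi\|^2+e^\top(\Pi\otimes I)e.$$

Apart from the $O(\cdot)$ terms, $\dot{\mathcal E}$ is at most

$$\Lambda\big(-2\|\varphi\|^2-\sigma\|e\|^2+C_s\sigma\|\varphi\|(\|\varphi\|+\|e\|)\big),$$

where $C_s$ depends only on $s$. Fix $\sigma$ so small that this is at most $-\Lambda(\|\varphi\|^2+\sigma\|e\|^2/2)$. For large $C_1$, Young's inequality absorbs the $O(\cdot)$ terms and gives

$$\dot{\mathcal E}\le-c\Lambda\mathcal E+C\gamma^2\Lambda^{-2s'-1}b^2,\qquad s'=\max\{s,1\}.\tag{11}$$

For $s=0$ we have $\dot\varphi=-\Lambda K\varphi+O(\|\varphi\|+\gamma\Lambda^{-1}b)$, so (11) holds with $\mathcal E=\|\varphi\|^2$. The constants in (11) do not depend on $C_1$ once it is large.

**Step 4: Safety and gain.** Since $\mathcal E(0)=\|q(0)\|^2$, inequality (11) gives

$$\sqrt{\mathcal E}\le\|q(0)\|+C\gamma\Lambda^{-s'-1}.$$

We have $q=\varphi-e_1$ for $s\ge1$, and $q=\varphi+\mu_0/\Lambda$ for $s=0$. In both cases,

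$$\|q\|\le C\big(\|q(0)\|+\gamma\Lambda^{-s-1}\big)\le\varepsilon$$

for small $c$ and large $C_1$. Likewise $\|q+u_1\|\le\sqrt{\mathcal E}+C/\Lambda\le1/2$, so the saturation never becomes active.

Finally, $\Lambda\varepsilon\le2C_1$, so $\Lambda\|\varphi\|$ is bounded. By (10), $\|\dot x\|$ is bounded. The only feedforward term is $-PB\dot x$, so the gain is bounded.

**Step 5: The rate.** Equations (1), (9), (10) and Young's inequality give

$$\tfrac d{dt}\ell(x)\le-c\|\nabla\ell\|^2+C\big(\varepsilon^2+\mathbf 1_{\{t\le1\}}+\Lambda^2\mathcal E\big).$$

Integrating (11) and using (1), we obtain

$$\int_0^t\Lambda^2\mathcal E\,d\tau\le C\Lambda\varepsilon^2+C\Lambda^{-2}\Big(1+t\varepsilon^2+\int_0^t\|\nabla\ell\|^2d\tau\Big).$$

Integrate the first inequality and substitute the second. For large $C_1$, the last integral is absorbed by the negative term. Since $\Lambda\varepsilon^2\le2C_1$, we obtain (2). ∎

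### A.6 Proof of Theorem 4

Rescale time and enlarge $\Lambda$, so that $T=1$ and $\Lambda\ge1$ stands for the original $1+\Lambda T$. It suffices to treat small $\varepsilon$. Fix an integer $J\ge1/\eta$ and put $D=J(k+1)+1$. Constants may depend on $J$ and $k$.

Write $q=Hy-b(x)$, where $b=HY$. Given $b$, one evaluation of $V$ uses at most $k+1$ products with $H$, counting $Hy$.

By the first hypothesis, Euler's method converges on $[0,1]$ uniformly over problems and dimensions. Fix a step $\Delta$, depending only on $\Lambda,\varepsilon,L$, such that the Euler iterates always satisfy $\|q\|\le2\varepsilon$ and reach $|x|\ge1/2$. The number of products below is then bounded independently of $m$. We take $m$ large enough for all the orthogonal choices that follow.

**A reference run.** Run Euler's method with $H=I$ and $b=0$, obtaining iterates $\bar w_i$. We treat the case in which $\bar x_i$ reaches $1/2$, the other being symmetric.

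Let $h=1/(2N)$, with the integer $N$ chosen at the end. Consider the first indices at which $\bar x_i\ge jh$, for $j=0,\dots,N$. Two consecutive ones, $i_0\le i_1$, satisfy $(i_1-i_0)\Delta\le2h$. Denote their levels by $x_0$ and $x_0+h$. Put $\tau=2\Lambda h$, and suppose that $\tau\le1/8$.

**The hidden problem.** Take the nodes and weights of Lemma 1. The Lanczos process gives a symmetric tridiagonal matrix $\Xi$ of order $D+1$, with nonzero off-diagonal entries and eigenvalues $\lambda_i$, such that

$$\|\pi(\Xi)\mathbf e_1\|^2=\sum_i\omega_i^2\pi(\lambda_i)^2$$

for all polynomials $\pi$. We will choose orthonormal vectors $O=[o_1,\dots,o_{D+1}]$, orthogonal to every vector queried in the reference run. Set

$$H=I+O(\Xi-I)O^\top,\qquad b(x)=c_0h^p\chi\big(2(x-x_0)/h\big)\,o_1.$$

For small $c_0=c_0(p)$, this problem lies in $\mathcal P_p$. Let $V$ be its field and $w_i$ its Euler iterates. Let $\bar V$ be the field for the same $H$ with $b=0$.

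The Euler iterates of $\bar V$ are still $\bar w_i$. Moreover, $V=\bar V$ wherever $x\le x_0$. Hence $w_{i_0}=\bar w_{i_0}$, and the Lipschitz bounds give

$$\|V(\bar w_i)-\bar V(\bar w_i)\|\le2\Lambda h\qquad(i<i_1).$$

**Few rounds suffice.** For $i_0\le i\le i_1$, define the Picard iterates

$$w_i^0=\bar w_i,\qquad w_i^{l+1}=\bar w_{i_0}+\Delta\sum_{i_0\le j<i}V(w^l_j).$$

This iteration is a $\tau$-contraction in the maximum norm, with fixed point $(w_i)$. Its first increment is at most $2\tau h$. Therefore

$$\|w_{i_1}-w^l_{i_1}\|\le4\tau^{l+1}h.\tag{12}$$

Taking $l=0$ gives $x_{i_1}\ge x_0+h/2$, so $b(x_{i_1})=c_0h^po_1$.

**Choosing the hidden vectors.** Computing $w^J$ takes $D-1$ successive batches of products, because the evaluations within a Picard round can run in parallel. Regard $y^J_{i_1}$ as batch $D$.

Choose $o_1$ first. When batch $l$ is submitted, choose $o_{l+1}$ orthogonal to $o_1,\dots,o_l$ and to all queries so far. As $\Xi$ is tridiagonal, the answers to batch $l$ involve only $o_1,\dots,o_{l+1}$. The construction is therefore consistent.

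At the end, the last component of $O^\top y^J_{i_1}$ is zero. This vector thus equals $\pi_0(\Xi)\mathbf e_1$ for a polynomial $\pi_0$ of degree at most $D-1$. Use $O^\top H=\Xi O^\top$, and apply Lemma 1 and Cauchy–Schwarz to $\lambda\pi_0(\lambda)-c_0h^p$. Together with (12), this gives

$$c_0h^p\rho^D\le\|Hy^J_{i_1}-b(x_{i_1})\|\le2\varepsilon+4\kappa\tau^{J+1}h.$$

Let $N$ be the largest integer for which $c_0h^p\rho^D\ge4\varepsilon$. Then $h\le C\varepsilon^{1/p}$, and the last display gives $\tau\ge c\,\varepsilon^{1/(J+1)}$. This bound also holds if $\tau>1/8$. Hence

$$\Lambda=\frac{\tau}{2h}\ge c\,\varepsilon^{-1/p+\eta}.\qquad∎$$

## References

[1] S. Sharifi, N. Abolfazli, E. Yazdandoost Hamedani, M. Fazlyab. Safe gradient flow for bilevel optimization. arXiv:2501.16520.

[2] A. Allibhoy, J. Cortés. Control barrier function-based design of gradient flows for constrained nonlinear programming. *IEEE Transactions on Automatic Control*, 2023.

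[3] S. Sharifi, E. Yazdandoost Hamedani, M. Fazlyab. Sequential QCQP for bilevel optimization with line search. arXiv:2505.14647.

[4] H. Lee, J. Kwon, D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898.

[5] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[6] M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546.

[7] K. Ushiyama, S. Sato, T. Matsuo. Essential convergence rates of continuous-time models for optimization methods. arXiv:2512.23317.

[8] B. A. Francis, W. M. Wonham. The internal model principle of control theory. *Automatica*, 1976.

[9] G. Bianchin, B. Van Scoy. The internal model principle of time-varying optimization. arXiv:2407.08037.

[10] B. Van Scoy, G. Bianchin. Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512.

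[11] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 2016.

[13] J. C. Platt, A. H. Barr. Constrained differential optimization. *Neural Information Processing Systems*, 1987.

[14] V. Cerone, S. M. Fosson, S. Pirrera, D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. Preprint, 2024.

[15] H. K. Khalil, L. Praly. High-gain observers in nonlinear feedback control. *International Journal of Robust and Nonlinear Control*, 2014.
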